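# A SHORT PROOF OF UNIFORM CONVERGENCE OF THE HISTOGRAM-TYPE ESTIMATE OF THE RENEWAL FUNCTION ON A CORRECTED INTERVAL

Claude

*Autonomous unpublished manuscript*

□ *Markovich and Krieger estimate the renewal function from $l$ positive i.i.d. interarrival times by adding the empirical distribution functions of block sums of lengths $1,\dots,k$. Their main theorem asserts, for $k$ of order $l^\rho$ with $0<\rho<1/3$, almost sure uniform convergence up to the largest block sum. Read literally, this is false whenever the variance is finite and positive. We show that it becomes true, without moment or tail conditions, when one maximum in the definition of the endpoint is replaced by a minimum. On the corrected interval the bias is controlled by the same quantity as the sampling error, so the proof needs only a geometric series and a binomial tail bound. For such $k$, the argument also gives a rate and identifies all sequences of intervals $[0,T_l]$ on which the estimate converges uniformly.*

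**Keywords** Empirical distribution function; Renewal function; Uniform convergence.

**Mathematics Subject Classification** 62G05; 60K05; 62G20.

## 1. INTRODUCTION

Failures under a warranty, insurance claims and requests to a server are often modelled by a renewal process. The mean number of events must then be inferred from the observed gaps between them. Let $\tau_1,\tau_2,\dots$ be positive i.i.d. random variables (rvs) with distribution function (df) $F$ and mean $\mu\in(0,\infty]$, and let $t_n=\tau_1+\dots+\tau_n$. The renewal function (rf) is

$$H(t)=\sum_{n=1}^{\infty}F^{*n}(t),\qquad F^{*n}(t)=\mathbb P\{t_n\le t\}. \tag{1}$$

Several nonparametric estimates based on a sample $\tau_1,\dots,\tau_l$ start from this series. Frees[3] replaced its first terms by $U$-statistics. Grübel and Pitts[4] studied the rf of the empirical df. Markovich and Krieger[7] considered a cheaper, histogram-type estimate $\widetilde H(t,k,l)$, in which the first $k$ terms are estimated from sums over disjoint blocks of the sample. They take

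$$k=k(l)\asymp l^{\rho},\qquad 0<\rho<1/3, \tag{2}$$

where $\asymp$ means that the ratio stays between two positive constants. Their Theorems 2.1.1–2.1.3, called MK1–MK3 below, assert that almost surely (a.s.) the error

- **(MK1)** tends to zero uniformly on $[0,t_{\max}(k)]$, under moment conditions, where $t_{\max}(k)$ is the largest block sum;
- **(MK2)** is $O(l^{-\alpha})$ uniformly on $[0,1]$ for $0<\alpha<(1-3\rho)/2$, if $1-F(t)\ge e^{-\nu t}$ there for some $\nu>0$;
- **(MK3)** tends to zero uniformly on $(0,\min(t_{\max}(k),c_k/h_k)]$ for heavy-tailed $F$, where $c_k/h_k$ delimits a zone of normal approximation.

In Ref.[7] the omitted terms of (1) are treated in three different ways: by an Edgeworth expansion, by the assumed bound on $F$, and by large deviation results for heavy tails. The sampling error is treated by the Dvoretzky–Kiefer–Wolfowitz inequality (Refs.[2,8]; see Ref.[9] for a short proof). We know of no different proof of MK1–MK3.

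*The main statement MK1 is false on the interval printed in it.* For the standard exponential distribution one has $H(t)=t$, while the estimate equals $k$ at $t_{\max}(k)\ge t_k$. The error at that point is therefore at least $t_k-k$. By the central limit theorem, this exceeds $\sqrt k$ with a probability that has a positive limit. The abstract and conclusions of Ref.[7] describe the result more cautiously, as one for intervals that are not too long.

In this paper we determine, under (2), exactly which intervals $[0,T_l]$ are admissible, and we give an admissible endpoint that can be read off the data. The simplification comes from one observation. If no block sum of length $k$ falls below $t$, then $\mathbb P\{t_k<t\}$ is itself a sampling error, and its powers dominate all the omitted terms. Hence no approximation of $F^{*n}$ is needed, and light and heavy tails are treated together.

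Section 2 contains two elementary error bounds and the statements of the results. Section 3 compares the argument with the earlier one. The proofs are completed in the Appendix.

## 2. THE HISTOGRAM-TYPE ESTIMATE AND ITS ERROR

For $1\le n\le k\le l$, cut the sample into $l_n=\lfloor l/n\rfloor$ disjoint blocks of length $n$, with sums $t_n^i=\tau_{n(i-1)+1}+\dots+\tau_{ni}$. For fixed $n$ these sums are i.i.d. with df $F^{*n}$. The estimate of Ref.[7] is

$$\widetilde H(t,k,l)=\sum_{n=1}^k\widehat F_n(t),\qquad \widehat F_n(t)=\frac1{l_n}\sum_{i=1}^{l_n}\mathbf 1\{t_n^i\le t\}. \tag{3}$$

Ref.[7] uses a strict inequality in (1) and a weak one in (3). This makes no difference for continuous $F$, but at atoms the two conventions must agree. We use the weak one in both. Our upper bounds pass to the strict convention by taking left limits.

Define the uniform error on $[0,T]$, the bias and the largest sampling error by

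$$R_l(T)=\sup_{0\le t\le T}|H(t)-\widetilde H(t,k,l)|,\qquad b_k(t)=\sum_{n>k}F^{*n}(t),$$

$$\Delta=\max_{1\le n\le k}\ \sup_{t}|\widehat F_n(t)-F^{*n}(t)|.$$

As in Ref.[7], write $H-\widetilde H=b_k+\sum_{n\le k}(F^{*n}-\widehat F_n)$. Since $b_k$ is nonnegative and nondecreasing,

$$|R_l(T)-b_k(T)|\le k\Delta\qquad\text{for all }T\ge0. \tag{4}$$

Next, let $j\ge1$ and $jk<n\le(j+1)k$. The interarrival times are positive, so $t_n\le t$ forces each of the first $j$ blocks of length $k$ to have a sum strictly below $t$. By independence, $F^{*n}(t)\le (F^{*k}(t-))^j$. There are $k$ values of $n$ for each $j$, whence

$$b_k(t)\le k\sum_{j=1}^\infty \big(F^{*k}(t-)\big)^j\qquad\text{for all }t\ge0. \tag{5}$$

This blocking is the textbook proof that $H(t)$ is finite, because $F^{*k}(t)<1$ for large $k$ (Ref.[6], Chapter 5). Formula (6) of Ref.[7] uses it with blocks of length one.

### 2.1. Convergence of the Estimate

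The endpoint in MK1 and the one proposed here are, respectively,

$$t_{\max}(k)=\max_{1\le n\le k}\ \max_{1\le i\le l_n}t_n^i,\qquad t_*(k)=\max_{1\le n\le k}\ \min_{1\le i\le l_n}t_n^i .$$

Put $\varepsilon_l=\sqrt{k^3(\ln l)/l}$. Under (2), $\varepsilon_l\to0$.

**Theorem 2.1.1.** *Let $\tau_1,\tau_2,\dots$ be positive i.i.d. rvs and let $k$ satisfy (2). Then a.s., for all sufficiently large $l$,*

$$\sup_{0\le t\le t_*(k)}|H(t)-\widetilde H(t,k,l)|\le 9\varepsilon_l \tag{6}$$

*and*

$$|R_l(T)-b_k(T)|\le3\varepsilon_l\qquad\text{for all }T\ge0. \tag{7}$$

*In particular, $R_l(t_*(k))\to0$ a.s. For arbitrary endpoints $T_l\ge0$, random or not, $R_l(T_l)\to0$ a.s. if and only if $b_k(T_l)\to0$ a.s.*

The corrected interval grows at least linearly in $k$. For light tails it omits only a vanishing fraction of the original one.

**Corollary 2.1.1.** *Under the assumptions of Theorem 2.1.1, let $0<a<\mu$. Then a.s. $t_*(k)>ak$ for all large $l$. Consequently, if $T_l\le ak$ for all large $l$, then*

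$$l^{\alpha}R_l(T_l)\to0\quad\text{a.s.},\qquad 0\le\alpha<(1-3\rho)/2. \tag{8}$$

*If in addition $\mathbb E e^{s\tau_1}<\infty$ for some $s>0$, then $t_*(k)/t_{\max}(k)\to1$ a.s.*

A constant $T_l$ in (8) gives the conclusion of MK1 on every fixed interval, without moment conditions. The choice $T_l=1$ gives MK2, with $o(l^{-\alpha})$ in place of $O(l^{-\alpha})$ and without the bound on $F$.

The choice $T_l=c_k/h_k$ gives MK3 whenever $c_k/h_k=o(k)$. This covers all the thresholds listed in Ref.[7], namely $k^{1/(2-\beta)}$ with $0<\beta\le1/2$, $k^{2/3}$ and $\sqrt{k\ln k}$.

### 2.2. Divergence on Longer Intervals

The failure of MK1 is not special to the exponential distribution.

**Theorem 2.2.1.** *Under the assumptions of Theorem 2.1.1, let $0<\operatorname{var}(\tau_1)<\infty$. Then a.s.*

$$R_l(\mu k)\to\infty\qquad\text{and}\qquad R_l(t_{\max}(k))\to\infty .$$

Thus, under these assumptions, the estimate converges uniformly on $[0,ak]$ if and only if $a<\mu$.

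## 3. CONCLUSIONS AND DISCUSSION

The proof of (6) rests on an inequality that holds for every sample: if $\Delta\le1/2$, the entire error on $[0,t_*(k)]$, bias included, is at most $3k\Delta$. It replaces the three separate bias estimates of Ref.[7], together with their assumptions on $F$. The Dvoretzky–Kiefer–Wolfowitz inequality is not needed either, since a union bound over a grid controls $\Delta$ for all $\rho<1/3$.

The error decomposition and the use of the Borel–Cantelli lemma come from Ref.[7]. The blocking in (5) is classical, and the grid is that of the usual proof of the Glivenko–Cantelli theorem. The endpoint $t_*(k)$, the bound of the bias by $\Delta$, and Theorem 2.2.1 are, to our knowledge, new.

Theorem 2.2.1 also locates the gap in the proof of MK1. Formula (19) of Ref.[7] bounds the bias by a constant. The conclusion would require this bound to tend to zero, whereas $b_k(t_{\max}(k))\to\infty$ a.s. when the variance is finite and positive. So MK1 cannot be recovered as printed, and (7) yields its conclusion on every sequence of intervals $[0,T_l]$ for which that conclusion is true. The bootstrap choice of $k$ in Ref.[7] is not considered here.

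## APPENDIX

*Proof of Theorem* 2.1.1. We first bound the error by $\Delta$. Choose $m\le k$ such that $t_*=t_*(k)=\min_i t_m^i$. Then $\widehat F_m(t_*-)=0$, and $t_k\ge t_m$ gives

$$F^{*k}(t_*-)\le F^{*m}(t_*-)\le\Delta .$$

If $\Delta\le1/2$, then (4) and (5) yield

$$R_l(t_*)\le k\Delta+k\sum_{j=1}^\infty\Delta^j\le3k\Delta. \tag{9}$$

It remains to bound $\Delta$. Fix $n\le k$, and let $G$ be the empirical df of $l_n$ independent uniform rvs on $(0,1)$. By the quantile transformation, the random function $\widehat F_n$ has the same law as $G\circ F^{*n}$. Since $G$ is monotone and $G(0)=0$,

$$\sup_{0\le u\le1}|G(u)-u|\le\frac1l+\max_{1\le j\le l}|G(j/l)-j/l| .$$

Each $l_nG(u)$ is binomial, and Hoeffding's inequality (Ref.[5]) states that

$$\mathbb P\{|G(u)-u|>\delta\}\le2e^{-2l_n\delta^2},\qquad\delta>0 .$$

(Indeed, $\psi(s)=\ln(1-u+ue^s)-us$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\le1/4$. Hence $\mathbb E e^{sl_n(G(u)-u)}=e^{l_n\psi(s)}\le e^{l_ns^2/8}$, and Markov's inequality with $s=\pm4\delta$ gives the bound.)

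Now sum over $j\le l$ and $n\le k$, use $l_n\ge l/(2k)$, and take $\delta=2\sqrt{k(\ln l)/l}$. For $l\ge2$ we get

$$\mathbb P\{\Delta>\delta+1/l\}\le2kl\,e^{-l\delta^2/k}=2kl^{-3}\le2l^{-2}.$$

By the Borel–Cantelli lemma, a.s. for all large $l$,

$$k\Delta\le2\varepsilon_l+k/l\le3\varepsilon_l\le1/2 .$$

Then (9) gives (6), and (4) gives (7). The remaining assertions follow from $\varepsilon_l\to0$. ∎

*Proof of Corollary* 2.1.1. We use Chernoff's method (Ref.[1]). By monotone convergence, $(1-\mathbb Ee^{-s\tau_1})/s\to\mu>a$ as $s\downarrow0$. Hence $\mathbb Ee^{-s\tau_1}<1-as\le e^{-as}$ for some $s>0$, so that $q=e^{as}\,\mathbb Ee^{-s\tau_1}<1$. Since $t_*(k)\ge\min_it_k^i$, Markov's inequality gives

$$\mathbb P\{t_*(k)\le ak\}\le l\,\mathbb P\{t_k\le ak\}\le l\,q^k .$$

By (2) this is summable in $l$, and the Borel–Cantelli lemma proves the first assertion. Relation (8) follows from (6), because $l^\alpha\varepsilon_l\to0$.

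Suppose now that an exponential moment is finite, and let $a'>\mu$. The function $s\mapsto e^{-a's}\,\mathbb Ee^{s\tau_1}$ equals $1$ at zero and has right derivative $\mu-a'<0$ there. It therefore takes a value $r<1$ at some $s>0$. There are at most $kl$ blocks, each of length at most $k$, so

$$\mathbb P\{t_{\max}(k)>a'k\}\le kl\,\mathbb P\{t_k>a'k\}\le kl\,r^k .$$

This is again summable. Thus a.s. $ak<t_*(k)\le t_{\max}(k)\le a'k$ for all large $l$. Let $a\uparrow\mu$ and $a'\downarrow\mu$ along sequences. ∎

*Proof of Theorem* 2.2.1. By the central limit theorem, $F^{*(k+j)}(\mu k)\to1/2$ as $k\to\infty$, for each fixed $j\ge0$. Keeping the first $J$ terms of the bias gives $\liminf b_k(\mu k)\ge J/2$ for every $J$. So $b_k(\mu k)\to\infty$, and (7) shows that $R_l(\mu k)\to\infty$ a.s.

The blocks of length $k$ are independent. Hence, for large $l$,

$$\mathbb P\{t_{\max}(k)\le\mu k\}\le\big(F^{*k}(\mu k)\big)^{l_k}\le(2/3)^{l/(2k)},$$

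which is summable by (2). Therefore a.s. $t_{\max}(k)>\mu k$ for all large $l$. As $b_k$ and $R_l$ are nondecreasing, both $b_k(t_{\max}(k))$ and $R_l(t_{\max}(k))$ tend to infinity a.s. ∎
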